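# A Theory of Qerror Generalization in Selectivity Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Query-driven selectivity models are trained and judged by their *Qerror*, the ratio between the predicted and true result sizes. Their generalization theory, however, concerns additive error, and it bounds Qerror only when the number of training queries is polynomial in the table size $N$. We develop a theory for Qerror itself. For range queries on $d\ge 2$ attributes, arbitrary tables, and any workload with a density, $\Theta(\log^d N)$ training queries are necessary and sufficient for constant Qerror on most queries. For bounded densities and $d\ge3$, the sample complexity at failure rate $\epsilon$ is $\Theta((\log N/\epsilon)^d)$. The guarantee rests on monotonicity, and it is false for signed measures.

Our main result is a *phase transition in out-of-distribution (OOD) generalization*. A linear program, defined by the training and test workloads alone, gives a critical Qerror. Above it, $\Theta(\log^d N)$ training queries are necessary and sufficient. Below it, every learner needs $\Omega(\sqrt N)$. The upper and lower bounds use the same program, up to an arbitrarily small enlargement of the training support. We solve the program for center moves and granularity shifts, and we determine the optimal model size and the optimal number of actively generated queries.

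## 1 Introduction

A query-driven selectivity model learns from past queries and their result sizes, and predicts the result sizes of future queries. This paper asks how many past queries it needs before those predictions are correct up to a constant *factor*.

**Importance of Qerror.** Mistaking ten rows for ten thousand can ruin a query plan, although the selectivity error on a billion-row table is only $10^{-5}$. Qerror detects such mistakes, and bounds on it imply bounds on plan cost [1]. It is therefore the usual measure of accuracy for learned estimators.

**Limitations of earlier theory.** Hu et al. [2] proved that selectivity functions induced by probability measures are learnable. Wu, Xu, Marcus and Ives [3] extended this to signed measures and gave an OOD error bound. Both results concern additive error. An additive error of $\epsilon$ amounts to $\epsilon N$ rows, so these results control Qerror on selective queries only after $\mathrm{poly}(N)$ training queries. Wu et al. leave a theory for Qerror as an open problem.

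> **Question 1:** *How many training queries does small Qerror require, and which models achieve it?*

The OOD bound of [3] assumes that training queries cover the data touched by test queries. It also assumes that the errors of the learned density do not cancel too much inside training queries. This second assumption concerns the trained model and the unknown data, so it cannot be checked from the workloads.

> **Question 2:** *Given only the training and test workloads, what Qerror can be guaranteed after the shift?*

**Overview of our results.** We answer both questions with no assumption on the data.

- For Question 1, the answer is $\Theta(\log^d N)$ (Theorems 4.1 and 4.2). The upper bound holds for a class of *anchored* predictors, which contains all positive measures and many predictors that are not additive.
- For Question 2, what matters is how well a test query can be assembled from training queries that lie *inside* it.

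> **Simplified Theorem 4.3.** *For a test box $R$, let $\beta(R)$ be the infimum of all $\beta$ such that some linear combination of training-type boxes contained in $R$ lies between $\mathbf 1_R$ and $\beta\mathbf 1_R$. Let $\rho^\ast$ be the essential supremum of $\sqrt{\beta(R)}$ over the test workload. Any Qerror above $\rho^\ast$ takes $\Theta(\log^d N)$ training queries. Any Qerror below $\rho^\ast$ takes $\Omega(\sqrt N)$.*

The full statement defines "training-type" by the interior of the training support in the upper bound, and by its small neighborhoods in the lower bound. We prove that the two thresholds agree for center moves, for granularity shifts, and for generically enlarged supports.

One consequence is that granularity shift is asymmetric. Training on narrow queries gives Qerror arbitrarily close to $1$ on wide ones. Training on $n$ wide queries leaves every learner with worst-case Qerror $\Omega(\sqrt N/n)$ on narrow ones. For comparison, always guessing $\sqrt N$ rows has Qerror at most $\sqrt N$.

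**Strategies suggested by the theory.** Anchored predictors give a form of CDF modeling that never produces negative estimates. For $d\ge3$, they also yield a query generator that uses $\Theta(\log^dN/\epsilon^{d-1})$ queries and bits, both of which are optimal.

**Organization.** §2 discusses prior work and §3 sets up the problem. §4 develops the theory, §5 derives the two strategies, and §6 concludes.

## 2 Prior Work

**Additive guarantees.** Besides [2, 3], Zeighami and Shahabi [4] bound the model size needed for a given additive error. Shen, Panigrahi and Roy [5] prove regret bounds for arbitrary query sequences under squared and absolute loss. We know of no earlier tight sample bound for the Qerror of range queries, with or without workload shift.

**Multiplicative guarantees.** Our success criterion is essentially the PMAC model of Balcan and Harvey [6], introduced for submodular functions. Relative approximations [7] and their refinements [8] summarize a known table for *all* queries. Their worst-case size is inversely proportional to the smallest selectivity of interest, which here is $1/N$.

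**Techniques.** Several of our ingredients are classical.

- Splitting a range at a canonical point to avoid subtraction comes from semigroup range searching [9].
- Grid approximation of monotone functions is standard [10, 11].
- Geometrically growing blocks appear in lower bounds for relative-error counting [12].
- Duality between linear estimators and hard pairs of instances is familiar from optimal recovery [13].
- Our masking lemma uses Le Cam's two-point method [14], with multiscale noise reminiscent of private counters [15].

## 3 Preliminaries and Problem Setup

### 3.1 Range Queries and Qerror

Fix the number $d\ge2$ of filtered attributes. A *query* is a box $R=\prod_i(a_i,b_i]$ with $0<a_i<b_i<1$. Queries form an open set $\mathcal R\subset\mathbb R^{2d}$, which we equip with the $\ell_\infty$ distance.

A *table* $D$ is a multiset of $N$ points of $[0,1]^d$. It may be the result of a fixed join. The *cardinality* $C_D(R)$ is the number of rows in $R$, and the selectivity is $C_D(R)/N$. No query contains the origin, so smaller tables can be padded to $N$ rows.

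As usual, counts are floored at one. Write $\langle x\rangle=\max(x,1)$ and
$$\mathrm{qe}(x,y)=\max\{\langle x\rangle/\langle y\rangle,\ \langle y\rangle/\langle x\rangle\}.$$
If $\langle y\rangle>\rho^2\langle x\rangle$, then no prediction is within Qerror $\rho$ of both $x$ and $y$.

### 3.2 Workloads and Learners

A *workload* is a probability distribution on $\mathcal R$. We use three conditions, each implying the next.

- It is *$\kappa$-smooth* if it has a density bounded by $\kappa$.
- It is *continuous* if it has a density.
- It has *continuous corners* if each of the $2^d$ corners of the query has a density on $[0,1]^d$.

The last condition allows, for example, arbitrary query centers with independent, continuously distributed widths.

For a predictor $\hat C$ and a workload $P$, let
$$\mathrm{er}^\rho_P(\hat C)=\Pr_{R\sim P}\big[\mathrm{qe}(\hat C(R),C_D(R))>\rho\big].$$
Thus $\mathrm{er}^\rho_P\le\epsilon$ says that the $(1-\epsilon)$-quantile of the Qerror is at most $\rho$. We write $\widehat{\mathrm{er}}{}^\rho$ for the corresponding fraction of the training set. All predictors are Borel.

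A learner receives $n$ independent queries from a training workload $Q$, with their exact cardinalities. It may be randomized and may know $Q$, $P$ and $N$. It *succeeds* if, for every table, it outputs a predictor with $\mathrm{er}^\rho_P\le\epsilon$ with probability at least $3/4$. Let $n_{Q,P}(N,\rho,\epsilon)$ be the least $n$ for which some learner succeeds, or $\infty$ if there is none.

### 3.3 The Gap Between Additive Error and Qerror

Some condition on the workload is unavoidable. Suppose it is uniform on $\lfloor N/\lceil2\rho^2\rceil\rfloor$ disjoint boxes, each holding either $0$ or $\lceil2\rho^2\rceil$ rows. Unseen boxes are unpredictable, so $\Omega(N)$ queries are needed.

Even for the uniform workload, being induced by a signed measure does not help.

**Proposition 3.1.** *Let $Q$ be uniform on $\mathcal R$, and let all rows lie at the origin. For any $n$ training queries, some absolutely continuous signed measure of total variation at most $N$ fits every label exactly, yet has Qerror at least $N/(4n+2)$ on a $2^{-d-2}$ fraction of $Q$.*

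*Proof.* The training endpoints in the first attribute cut $(1/2,1)$ into at most $2n+1$ gaps. Let $t=N/(4n+2)$. For each gap, put masses $+t$ and $-t$ at $(x,\frac12,\dots,\frac12)$, with $x$ at the first and third quartile of the gap respectively. Every training query has measure zero.

A random query contains the center of the cube with probability $2^{-d}$. Given this, $b_1$ falls between the quartiles of its gap with probability $1/2$. The prediction is then $t$ and the true count is $0$. Finally, spread the masses over small congruent cubes. This preserves the training labels and changes the probability arbitrarily little. ∎

**Problem definition.** We seek the sample complexity when $P=Q$, and a model class that attains it (**Goal 1**). We then seek the Qerror attainable with polylogarithmically many queries when $P\ne Q$ (**Goal 2**), and the best way to generate training queries (**Goal 3**).

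## 4 A Generalization Theory for Qerror

### 4.1 Learnability Under Monotonicity

#### 4.1.1 Anchored Predictors

An interval $(a,b)\subset(0,1)$ contains a unique dyadic rational $m$ of smallest denominator, say $2^{k+1}$ with $k\ge0$. Both $a$ and $b$ are within $2^{-k-1}$ of $m$.

Applying this to each side of a query $R$ gives its *anchor* $m=(m_1,\dots,m_d)$ and its *scale* $k=(k_1,\dots,k_d)$. There are $2^{|k|}$ anchors of scale $k$, where $|k|=\sum_i k_i$. The anchor splits $R$ into $2^d$ boxes, one for each corner $v_s$, $s\in\{-,+\}^d$. The *offset* of that corner is
$$y_s(R)=\big(2^{k_i+1}|v_{s,i}-m_i|\big)_{i\le d}\in(0,1]^d .$$

The class $\mathcal A_N$ of *anchored predictors* consists of all functions
$$\hat C(R)=\sum_{s\in\{-,+\}^d}f_{m(R),s}\big(y_s(R)\big),\tag{1}$$
where each $f_{m,s}:(0,1]^d\to[0,N]$ is nondecreasing in every coordinate.

Every positive measure of mass at most $N$ belongs to $\mathcal A_N$: let $f_{m,s}$ be the measure of the corresponding piece. In general the functions $f_{m,s}$ are unrelated, so $\hat C$ need not be additive.

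> **Theorem 4.1 (In-Distribution Qerror Bound).** *Let $Q$ have continuous corners, and let $\gamma,\epsilon\in(0,1)$. There is a constant $K=K(Q,\gamma,\epsilon)$ with the following property. Fix $N\ge2$, $\rho\ge1$ and any table, or any other nonnegative target function in place of $C_D$. If*
> $$n\ge K\log^dN+16\ln(1/\delta)/\epsilon,$$
> *then with probability at least $1-\delta$, every $\hat C\in\mathcal A_N$ satisfies*
> $$\mathrm{er}_Q^{(1+\gamma)\rho}(\hat C)\le2\,\widehat{\mathrm{er}}{}^{\rho}(\hat C)+\epsilon .$$
> *If $Q$ is $\kappa$-smooth, then $K=O(\epsilon^{-d})$ for $d\ge3$ and $K=O(\epsilon^{-2}\log^4(2/\epsilon))$ for $d=2$. The hidden constants depend only on $d,\kappa,\gamma$.*

A positive measure of mass $N$ that fits all the labels of a table always exists. One can be found by linear programming over the $O(n^d)$ cells formed by the training endpoints.

#### 4.1.2 Proof of Theorem 4.1

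We attach to each predictor a short *sketch* that determines it approximately on most queries.

**Step 1: rounding.** Let $t_j=\gamma2^{-d-1}(1+\gamma/2)^j$ for $j\ge0$. Let $J=O(\log N)$ be least with $t_J\ge N$. Round every $f_{m,s}$ up to the nearest $t_j$, and call the resulting sum $\tilde C$. Then $\hat C\le\tilde C\le(1+\gamma/2)\hat C+\gamma/2$, so
$$\langle\hat C\rangle\le\langle\tilde C\rangle\le(1+\gamma)\langle\hat C\rangle.\tag{2}$$
The function $\tilde C$ is determined by the upward-closed sets $\{f_{m,s}>t_j\}$ for $0\le j<J$.

**Step 2: recording one set.** For an upward-closed $A\subseteq(0,1]^d$ and an integer $M$, record
$$A_M=\{z\in[M]^d:z/M\in A\}.$$
Each of the $M^{d-2}$ two-dimensional slices of $A_M$ is bounded by a lattice path of length $2M$. The record therefore takes $2M^{d-1}$ bits.

Consider the cell $\prod_i((z_i-1)/M,z_i/M]$. It misses $A$ if $z\notin A_M$, and it lies in $A$ if $z-\mathbf 1\in A_M$. Call it *undecided* otherwise. Each diagonal $\{z+t\mathbf 1\}$ has at most one undecided cell, and there are at most $dM^{d-1}$ diagonals. So the undecided cells have total volume at most $d/M$.

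**Step 3: the sketch.** Choose a cutoff $k_0$ and resolutions $M_k$. For every anchor of scale $|k|\le k_0$, record its $2^dJ$ sets at resolution $M_k$. This takes
$$H=2^{d+1}J\sum_{|k|\le k_0}2^{|k|}M_k^{d-1}$$
bits. A query is *undecided* if $|k|>k_0$, or if one of its offsets lies in an undecided cell of a corresponding record. On all other queries the sketch determines $\tilde C$. We choose the parameters so that every sketch leaves $Q$-mass at most $\epsilon/2$ undecided.

*Continuous corners.* Choose $k_0$ with $Q[|k|>k_0]\le\epsilon/4$. For each of the finitely many remaining pairs $(m,s)$, the measure $E\mapsto Q[m(R)=m,\ y_s(R)\in E]$ is absolutely continuous. The undecided offsets for that pair have volume at most $dJ/M_k$. It therefore suffices to take every $M_k$ to be a large constant multiple of $J$. Then $H=O(J^d)$.

*Smooth workloads.* Here $Q[m(R)=m,\ y_s(R)\in E]\le\kappa4^{-|k|}\mathrm{vol}(E)$. The undecided mass is thus at most
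$$\kappa\sum_{|k|>k_0}2^{-|k|}+\kappa d2^dJ\sum_{|k|\le k_0}\frac{2^{-|k|}}{M_k}.\tag{3}$$
Let $k_0$ be least such that the first term is at most $\epsilon/4$. Then $2^{k_0}=O((k_0+1)^{d-1}/\epsilon)$ and $k_0=O(\log(2/\epsilon))$. Set
$$\Sigma=\sum_{|k|\le k_0}2^{-(1-2/d)|k|},\qquad M=\max\Big\{\frac{4\kappa d2^dJ\Sigma}{\epsilon},\ 2^{2k_0/d}\Big\},\qquad M_k=\lceil M2^{-2|k|/d}\rceil .$$
The second term of (3) is at most $\kappa d2^dJ\Sigma/M\le\epsilon/4$.

For $d\ge3$ we have $\Sigma=O(1)$, and for $d=2$ we have $k_0+1\le\Sigma\le(k_0+1)^2$. In both cases $M=O(J\Sigma/\epsilon)$. Since $M_k\le2M2^{-2|k|/d}$,
$$H=O(JM^{d-1}\Sigma)=O\big((J\Sigma)^d/\epsilon^{d-1}\big).\tag{4}$$

**Step 4: union bound.** For a given sketch, let $E$ be the set of decided queries on which $\langle\tilde C\rangle/\langle C_D\rangle\notin[1/\rho,(1+\gamma)\rho]$. By (2), any predictor with this sketch has Qerror above $\rho$ throughout $E$. It has Qerror at most $(1+\gamma)\rho$ on all other decided queries.

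If $Q(E)>\epsilon/2$, the Chernoff bound shows that the training frequency of $E$ is below $Q(E)/2$ with probability at most $e^{-n\epsilon/16}$. There are at most $2^H$ sketches. So when $n\ge16(H+\ln(1/\delta))/\epsilon$, with probability at least $1-\delta$ every predictor satisfies $Q(E)\le2\widehat{\mathrm{er}}{}^\rho(\hat C)+\epsilon/2$. Adding the undecided mass completes the proof. ∎

### 4.2 Matching Lower Bounds

The next theorem applies to all learners and to *every* workload of the stated type. An *active* learner chooses its training boxes adaptively, and may use boxes that touch the boundary of the cube.

> **Theorem 4.2 (Lower Bounds).** *Fix $\rho\ge1$ and let $N$ be sufficiently large.*
>
> *(a) If $P$ has continuous corners and $\epsilon\le1/10$, then every successful learner, even an active one, needs $\Omega(\log^dN)$ queries.*
>
> *(b) Let $P$ be $\kappa$-smooth and let $N^{-1/(4d)}\le\epsilon\le1/(32d)$.*
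> - *If $Q$ is also $\kappa$-smooth, then $n_{Q,P}(N,\rho,\epsilon)=\Omega((\log N/\epsilon)^d)$.*
> - *An active learner needs $\Omega(\log^dN/\epsilon^{d-1})$ queries.*
> - *Any model format that achieves $\mathrm{er}^\rho_P\le\epsilon$ for every table needs $\Omega(\log^dN/\epsilon^{d-1})$ bits.*

An exact label can carry about $\log N$ bits. We construct tables whose labels reveal only $2^d$ bits each, by prescribing the CDF directly.

*Proof.* **The tables.** Let $\sigma=\lceil3\rho^2\rceil$ and $\Gamma=2^{d+1}\sigma$. Rows will lie at the points $z/M$ with $z\in G=[M-1]^d$. For an integer $\lambda_0$, the *level* of $z$ is $\lambda(z)=\sum_iz_i-\lambda_0$. The *band* consists of the $z\in G$ with $1\le\lambda(z)\le L$. We choose $M$, $L$ and $\lambda_0$ below.

Give each $z$ in the band an independent fair bit $\omega_z$. On $\{0,\dots,M-1\}^d$, define $F=F_0+\Gamma^{L+1}\phi$, where
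$$F_0(z)=\begin{cases}\Gamma^{\lambda(z)}\sigma^{\omega_z}&\text{in the band,}\\0&\text{elsewhere,}\end{cases}\qquad\phi(z)=\#\{z'\in G:z'\le z,\ \lambda(z')>L\}.$$
For $z\in G$, put $\sum_{e\in\{0,1\}^d}(-1)^{|e|}F(z-e)$ rows at $z/M$. This integer is nonnegative:

- below the band it is zero;
- at level $\lambda$ of the band it is at least $\Gamma^\lambda-2^d\sigma\Gamma^{\lambda-1}>0$;
- above the band it is at least $\Gamma^{L+1}-2^d\sigma\Gamma^L>0$.

The table has cumulative counts $F$ and at most $\Gamma^{L+1}M^d$ rows.

Assign to a point $v$ the *index* $(\min\{\lfloor Mv_i\rfloor,M-1\})_{i\le d}$. The cardinality of a box is the alternating sum of $F$ over the indices of its corners. It therefore depends only on the bits at those indices.

**Hard queries.** Call a query *wide* if all its sides have length at least $1/M$. Call it a *target* if it is wide and the index $z$ of its top corner is in the band. The other corners of a target have smaller levels, so its cardinality is
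$$\Gamma^{\lambda(z)}(\sigma^{\omega_z}+\zeta)\quad\text{with }|\zeta|\le1/2 .$$
This is at least $1$, and $(\sigma-\frac12)/\frac32>\rho^2$. Hence, for any prediction on a target, one value of $\omega_z$ forces Qerror above $\rho$, whatever the other bits are.

Let $p$ be the $P$-mass of the targets. Reveal to the learner the bits at all corners of its training queries. Let $\eta$ be the expected $P$-mass of targets whose top bit is revealed. Given everything the learner has seen, the remaining bits are still fair.

The mass $Y\le p$ of mispredicted targets therefore has $\mathbb EY\ge(p-\eta)/2$. If $\eta\le p/5$, then $\Pr[Y>p/8]\ge\frac25-\frac18>\frac14$. Consequently,
$$\text{the learner does not succeed if }\ \epsilon\le p/8\ \text{ and }\ \eta\le p/5.\tag{5}$$

**Part (a).** Take $\lambda_0=0$, $L=dM$ and $M=\lfloor c\log N\rfloor$, with $c$ small enough that $\Gamma^{L+1}M^d\le N$. Every wide query is a target, so $p\ge4/5$ for large $N$.

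The points with revealed indices have volume at most $2^dn/M^d$. The top corner has a density, so $\eta\le4/25$ whenever $n\le c'M^d$, for some $c'=c'(P)>0$. Now apply (5).

**Part (b).** Take $L=\lfloor\frac12\log_\Gamma N\rfloor-1$ and $M=\lfloor L/(32d\epsilon)\rfloor\ge L$. For large $N$ we have $\Gamma^{L+1}M^d\le N$, and wide queries have mass at least $1-d\kappa/M\ge1/2$. At most $2dM/L$ bands cover $G$, so some $\lambda_0$ gives $p\ge L/(4dM)\ge8\epsilon$.

Each corner of a $\kappa$-smooth query has density at most $\kappa$. For an active learner this gives $\eta\le\kappa2^dn/M^d$. When training queries come from a $\kappa$-smooth $Q$, each bit is revealed with probability at most $\kappa2^dn/M^d$, so $\eta\le p\kappa2^dn/M^d$. By (5), success requires $n=\Omega(\epsilon M^d)$ and $n=\Omega(M^d)$, respectively.

For the model size, fix a predictor. Let $p_z\le\kappa/M^d$ be the mass of targets with top index $z$. Assign to each target a value of its top bit that forces a mistake. Let $Y_z$ be the mass of targets with top index $z$ whose assigned value is $\omega_z$.

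The $Y_z\in[0,p_z]$ are independent with means $p_z/2$. By Hoeffding's inequality,
$$\Pr\Big[\sum_zY_z\le p/4\Big]\le\exp\big(-pM^d/(8\kappa)\big).$$
So at least $\exp(\epsilon M^d/\kappa)$ predictors are needed to serve all the tables. ∎

### 4.3 OOD Generalization in Qerror

#### 4.3.1 Main Theoretical Result

Let $\mathcal U\subseteq\mathcal R$ be open. An *assembly* of $R$ from $\mathcal U$ is a finite sum $g=\sum_jw_j\mathbf 1_{B_j}$ with real weights, where $B_j\in\mathcal U$ and $B_j\subseteq R$. Define
$$\beta_{\mathcal U}(R)=\inf\{\beta:\ \mathbf 1_R\le g\le\beta\mathbf 1_R\text{ for some assembly }g\},$$
with $\inf\emptyset=\infty$. Given the test workload $P$, put
$$\rho(\mathcal U)=\operatorname*{ess\,sup}_{R\sim P}\sqrt{\beta_{\mathcal U}(R)} .$$

For a continuous training workload $Q$, let $\mathcal U_Q$ be the largest open set on which its density is positive almost everywhere. Let $\mathcal U_Q^r$ be the set of queries at distance less than $r$ from its support. The two thresholds are
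$$\rho^-=\sup_{r>0}\rho(\mathcal U^r_Q)\ \le\ \rho^+=\rho(\mathcal U_Q).$$

> **Theorem 4.3 (OOD Phase Transition).** *Let $Q$ and $P$ be continuous workloads.*
>
> *(a) If $\rho>\rho^+$, then for every fixed $\epsilon\in(0,1/10]$,*
> $$n_{Q,P}(N,\rho,\epsilon)=\Theta(\log^dN).$$
> *If $\rho>(\rho^+)^2$, the learner may output any positive measure of mass $N$ that fits the labels.*
>
> *(b) If $1\le\rho<\rho^-$, then for some $\epsilon>0$,*
> $$n_{Q,P}(N,\rho,\epsilon)=\Omega(\sqrt N).$$
>
> *(c) Suppose that, for some $r>0$, $\beta_{\mathcal U_Q^r}(R)=\infty$ with positive probability under $P$. Then there are $c,\epsilon>0$, depending only on $Q$ and $P$, such that no learner with $n\ge1$ queries succeeds for any $1\le\rho\le c\sqrt N/n$.*

**Example 4.1.** Let the first side of a training query be within $0.01$ of either $(0.1,0.6]$ or $(0.4,0.9]$. Let the first side of a test query be within $0.01$ of $(0.1,0.9]$. The other sides are unrestricted, and both workloads are uniform on these sets.

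A test query is the union of two training queries, so $\beta\le2$. Along any line in the first direction, every assembly satisfies $g(0.5)=g(0.25)+g(0.75)$. This remains true after a small enlargement of the support, and it forces $\beta\ge2$.

Hence $\rho^-=\rho^+=\sqrt2$. Qerror $1.42$ takes $\Theta(\log^dN)$ queries, whereas Qerror $1.41$ takes $\Omega(\sqrt N)$.

#### 4.3.2 Proof of Theorem 4.3(a)

The lower bound is Theorem 4.2(a). For the upper bound, fix $\beta>(\rho^+)^2$.

**Moving an assembly.** Suppose $R_0$ has an assembly $\sum_jw_j\mathbf 1_{B_j}$ from $\mathcal U_Q$ that lies between $\mathbf 1_{R_0}$ and $\beta\mathbf 1_{R_0}$. For another box $R$, let $T_j(R)$ be the image of $B_j$ under the coordinatewise affine map from $R_0$ onto $R$. Then
$$\mathbf 1_R\le\sum_jw_j\mathbf 1_{T_j(R)}\le\beta\mathbf 1_R,\qquad T_j(R)\subseteq R.\tag{6}$$
On each attribute, $T_j$ has the form $(a,b)\mapsto(a+u(b-a),\,a+v(b-a))$ with $u<v$. So $T_j$ is an invertible linear map.

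By openness, all the $T_j(R)$ lie in $\mathcal U_Q$ for $R$ in some neighborhood $\mathcal V$ of $R_0$. The same argument shows that $\beta_{\mathcal U}$ is upper semicontinuous, and hence measurable, for every open $\mathcal U$.

**Changing the workload.** These neighborhoods cover $P$-almost every query, so finitely many of them cover mass at least $1-\epsilon/2$. Sum over these neighborhoods and their maps to define
$$\Pi(E)=\sum_{\mathcal V}\sum_jP\{R\in\mathcal V:\ T_j(R)\in E\}.$$
This finite measure has a density and is concentrated on $\mathcal U_Q$. It is therefore absolutely continuous with respect to $Q$. Choose $\epsilon'\in(0,1)$ such that $Q(E)\le\epsilon'$ implies $\Pi(E)\le\epsilon/2$.

Let $w^\ast$ be the largest value of $\sum_j|w_j|$ among the chosen assemblies. For a small $\eta\in(0,1)$, put $\gamma=\eta/(2w^\ast)$. None of these quantities depends on $N$ or on the table.

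**Learning the pieces.** Write $C=C_D$, and let $\hat C$ be any positive measure of mass $N$ that fits the labels. Apply Theorem 4.1 to $\hat C/\gamma\in\mathcal A_{N/\gamma}$, with target $C/\gamma$ and training Qerror $1$.

With $O(\log^dN)$ queries, the following holds with probability at least $3/4$. Outside a set $E$ with $Q(E)\le\epsilon'$, the values $\max(\hat C,\gamma)$ and $\max(C,\gamma)$ are within a factor $1+\gamma$. Hence
$$|\hat C(B)-C(B)|\le2\gamma\langle C(B)\rangle\qquad\text{for }B\notin E .$$

**Assembling.** With $P$-probability at least $1-\epsilon$, the query $R$ lies in a chosen neighborhood and none of its pieces lies in $E$. Using the first such neighborhood, set
$$\hat G=\sum_jw_j\hat C(T_j(R)),\qquad G=\sum_jw_jC(T_j(R)).$$
*Because every piece lies inside $R$*, we have $C(T_j(R))\le C(R)$. Therefore $|\hat G-G|\le\eta\langle C(R)\rangle$.

Integrating (6) against the two positive measures gives
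$$C(R)\le G\le\beta C(R),\qquad\hat C(R)\le\hat G\le\beta\hat C(R).$$
It follows that $\hat G/\sqrt\beta$ has Qerror at most $\sqrt\beta/(1-\eta)$, and that $\hat C(R)$ has Qerror at most $\beta/(1-\eta)$. (When $C(R)=0$, the floor at one rules out underestimation.) Taking $\beta$ close to $(\rho^+)^2$ and $\eta$ small proves both claims. ∎

*Remark.* Suppose both workloads are smooth and the density of $Q$ is bounded away from zero on $\mathcal U_Q$. Suppose also that $P$ is supported on a compact subset of $\mathcal R$ on which $\beta_{\mathcal U_Q}<\rho^2$. Then one finite cover serves every $\epsilon$, and $\Pi$ is at most a constant multiple of $Q$. For $d\ge3$, the OOD sample complexity is then $\Theta((\log N/\epsilon)^d)$ throughout the range of Theorem 4.2(b). Such a shift costs only a constant factor.

#### 4.3.3 Proof of Theorem 4.3(b) and (c)

A learner might use training boxes that extend beyond a test query and subtract the excess. The next lemma shows that $O(n^2)$ extra rows, placed before the training queries are drawn, defeat every such attempt.

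**Lemma 4.1 (Masking).** *Suppose every endpoint of a query from $Q$ has an atomless distribution. Let $W=\prod_i[W_i^-,W_i^+]\subset(0,1)^d$. Let $D_0,D_1$ be finite multisets in the interior of $W$ that have equal counts on every $B\in\operatorname{supp}Q$ with $B\subseteq W$.*

*Then there is a constant $K$ such that, for every $n\ge1$, some random multiset $Z$, independent of the training queries, has these properties:*

1. *$Z$ has at most $Kn^2$ rows, none in the interior of $W$.*
2. *The laws of $n$ labeled training queries under $D_0+Z$ and under $D_1+Z$ are within total variation distance $1/4$.*

*Proof.* Let $h=|D_0|+|D_1|$, which we may assume is positive. Let $X$ be the set of points occurring in $D_0$ or $D_1$.

**A noise distribution.** For an integer $\alpha\ge1$, let $p_\alpha(u)$ be proportional to $(\alpha-|u|)_+^2$ on the integers. The normalizing constant is $(2\alpha^3+\alpha)/3$. A unit shift changes $(\alpha-|u|)_+$ by $1$ at exactly $2\alpha$ points. By the triangle inequality,
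$$\big\|\sqrt{p_\alpha}-\sqrt{p_\alpha(\cdot-u)}\big\|_2^2\le3u^2/\alpha^2\qquad\text{for }u\in\mathbb Z.\tag{7}$$
This squared Hellinger distance is subadditive over independent coordinates, and its square root bounds total variation distance.

**The extra rows.** Let $\Lambda$ be least with $\theta:=n^28^{-\Lambda}\le10^{-4}$. Let $\pi_i$ be the sum of the laws of $a_i$ and $b_i$.

For each level $\ell=0,\dots,\Lambda$, cut each of $[0,W_i^-]$ and $[W_i^+,1]$ into $8^\ell$ intervals of $\pi_i$-mass at most $2\cdot8^{-\ell}$. Put $\alpha_\ell=h4^{\Lambda-\ell}$.

For every $x\in X$, attribute $i$, level $\ell$ and interval $I$ of that level, create a *switch*. Its two *sites* are obtained by replacing $x_i$ with the two ends of $I$. Draw an independent $\xi\sim p_{\alpha_\ell}$, and put $\alpha_\ell+\xi$ rows at one site and $\alpha_\ell-\xi$ at the other.

No site is interior to $W$. The total number of rows is
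$$4d|X|\sum_\ell8^\ell\alpha_\ell\le8d|X|h\,8^\Lambda=O(n^2).$$
A label depends on $\xi$ only if the query contains exactly one of the two sites. This requires the query to have an $i$-th endpoint in $I$.

**Each informative query has its own switch.** Condition on the training queries $B_1,\dots,B_n$. Almost surely they lie in $\operatorname{supp}Q$ and have no endpoint at a cut point. Call $B_j$ *informative* if
$$u_j:=C_{D_1}(B_j)-C_{D_0}(B_j)\ne0 .$$
Such a box contains some $x\in X$ and is not contained in $W$. So $a_i<W_i^-$ or $b_i>W_i^+$ for some $i$. Select $x$, $i$ and this endpoint by a fixed rule depending only on $B_j$.

Let $\ell_j$ be the first level at which the interval containing the selected endpoint contains no $i$-th endpoint of another training query. Set $\ell_j=\infty$ if there is no such level.

If $\ell_j$ is finite, consider the switch for $x$, $i$ and that interval. Since $x\in B_j$ and $x$ is interior to $W$, the box $B_j$ contains the site nearer to $x$ and not the farther one. The switch therefore enters label $j$ with coefficient $\pm1$, and it enters no other label.

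Suppose every informative query has finite $\ell_j$. The label vector under $D_0+Z$ is an affine function $\Phi(\boldsymbol\xi)$ of the switch variables. The label vector under $D_1+Z$ is $\Phi(\boldsymbol\xi+v)$, where $v$ shifts the switch of each informative $B_j$ by $\pm u_j$. Since $|u_j|\le h$, (7) bounds the conditional total variation distance by
$$\Big(3\sum_{j\text{ informative}}16^{\ell_j-\Lambda}\Big)^{1/2}.$$

**Averaging over the queries.** If $\ell_j\ge\ell\ge1$, then another query has an endpoint in the relevant interval of level $\ell-1$. Hence
$$\Pr[\ell_j\ge\ell\mid B_j]\le16n8^{-\ell}\qquad\text{for }0\le\ell\le\Lambda+1,$$
where the case $\ell=0$ is trivial. So some $\ell_j$ is infinite with probability at most $2\theta$. Also,
$$\mathbb E\sum_{j:\,\ell_j\le\Lambda}16^{\ell_j-\Lambda}\le16n^2\sum_{\ell=0}^\Lambda8^{-\ell}16^{\ell-\Lambda}\le32\theta .$$
By Jensen's inequality, the total variation distance is at most $2\theta+\sqrt{96\theta}<1/4$. ∎

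**Proof of part (b).** Choose $r>0$ and a query $R_0\in\operatorname{supp}P$ with $\beta_{\mathcal U_Q^r}(R_0)>\rho^2$. Divide $R_0$ into a grid of congruent cells with sides shorter than $r/2$. A *grid box* is a box that is a union of cells.

*A hard pair from duality.* Let $V\subseteq\mathbb R^{\text{cells}}$ be the span of the indicators of the grid boxes that belong to $\mathcal U_Q^r$. By the choice of $R_0$, the subspace $V$ misses the cube $[1,\rho^2]^{\text{cells}}$.

Strict separation gives $\nu\perp V$ whose inner product with every point of the cube is positive. Minimizing over the cube gives
$$\|\nu^+\|_1>\rho^2\|\nu^-\|_1,$$
where $\nu^+$ and $\nu^-$ are the positive and negative parts of $\nu$. Rational vectors are dense in $V^\perp$. After scaling, we may therefore assume that $\nu$ is integral and $\|\nu^+\|_1>\rho^2\langle\|\nu^-\|_1\rangle$.

Let $D_1$ and $D_0$ consist of the cell centers with multiplicities $\nu^+$ and $\nu^-$.

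*Inner training queries cannot distinguish the pair.* Let $W\subset(0,1)^d$ be a closed box that extends $R_0$ on every side by a positive amount less than $r/2$. Suppose $B\in\operatorname{supp}Q$ lies in $W$ and contains a cell center.

The cells whose centers lie in $B$ form a grid box at distance less than $r$ from $B$. This grid box belongs to $\mathcal U_Q^r$, so $\nu$ sums to zero on it. Thus $C_{D_0}(B)=C_{D_1}(B)$. If $B$ contains no center, both counts are zero. Lemma 4.1 now supplies the extra rows $Z$.

*Test queries do distinguish it.* Every query in a small neighborhood $\mathcal V$ of $R_0$ contains all the cell centers and lies in the interior of $W$. Its cardinality under $D_t+Z$ is $|D_t|$ for $t=0,1$, whatever $Z$ is. Set $\epsilon=P(\mathcal V)/3>0$.

Let $E_t$ be the event that the learner's output is within Qerror $\rho$ of $|D_t|$ on all of $\mathcal V$ except for $P$-mass at most $\epsilon$. Since $|D_1|>\rho^2\langle|D_0|\rangle$, the events $E_0$ and $E_1$ are disjoint.

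Suppose $Kn^2+|D_0|+|D_1|\le N$, and pad both tables to $N$ rows. A successful learner gives $E_t$ probability at least $3/4$ under $D_t+Z$. This requires total variation distance at least $1/2$, contradicting Lemma 4.1. Hence $n=\Omega(\sqrt N)$. ∎

**Proof of part (c).** Choose $R_0\in\operatorname{supp}P$ with $\beta_{\mathcal U_Q^r}(R_0)=\infty$, and use the same grid. Some cell lies in no grid box of $\mathcal U_Q^r$. Otherwise the sum of their indicators would be an assembly with finite $\beta$.

Let $D_0$ be empty, and let $D_1$ be one row at the center of that cell. Apply Lemma 4.1 as before, and then repeat every row of $D_t+Z$ exactly $\lceil2\rho^2\rceil$ times. This multiplies all labels by the same number, so the total variation distance is unchanged.

The cardinalities on $\mathcal V$ are now $0$ and $\lceil2\rho^2\rceil$. The previous argument rules out success whenever $\lceil2\rho^2\rceil(Kn^2+1)\le N$. Neither $K$ nor $\epsilon$ depends on $\rho$. ∎

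#### 4.3.4 OOD Scenarios

Wu et al. [3] generate workload shifts by bounding the centers and lengths of training intervals. Such bounds are linear inequalities in the endpoints. We therefore consider training densities that are positive exactly on a product $\prod_iU_i$, where each $U_i\subseteq\{(a,b):0<a<b<1\}$ is open and convex.

Call $R=\prod_i(a_i,b_i]$ *reachable* if, for every $i$, there are $b'\le b_i$ and $a'\ge a_i$ with $(a_i,b')\in U_i$ and $(a',b_i)\in U_i$. In words, each end of each side is shared with a training interval inside that side.

**Corollary 4.4 (All or Nothing).** *Let $Q$ be as above and let $P$ be continuous. If $P$-almost every query is reachable, then $\rho^-=\rho^+=1$. Otherwise $\rho^-=\rho^+=\infty$, and Theorem 4.3(c) applies.*

*Proof.* Consider one side $(a,b]$ of a reachable box. The segment from $(a,b')$ to $(a',b)$ lies in $U_i$ and consists of subintervals of $(a,b]$. By compactness and openness, choose points
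$$(x_0,y_0)=(a,b'),\ \dots,\ (x_q,y_q)=(a',b)$$
along it, so close together that every $(x_j,y_{j-1})$ lies in $U_i$. Telescoping gives
$$\mathbf 1_{(a,b]}=\sum_{j=0}^q\mathbf 1_{(x_j,y_j]}-\sum_{j=1}^q\mathbf 1_{(x_j,y_{j-1}]} .$$
Multiplying these identities over the attributes gives an assembly with $\beta=1$.

Conversely, reachability says that each $(a_i,b_i)$ lies in both of the convex sets
$$U_i+\{0\}\times[0,\infty)\quad\text{and}\quad U_i+(-\infty,0]\times\{0\}.$$
Their boundaries have measure zero. So if unreachable queries have positive mass, there is an $r>0$ such that, with positive probability, some side is at distance greater than $r$ from one of these sets.

An assembly with finite $\beta$ covers $R$ by finitely many inner boxes. Some of these boxes must share each endpoint of $R$. For the queries just described, $\mathcal U_Q^r$ has no inner box sharing one of the endpoints. Hence $\beta_{\mathcal U_Q^r}(R)=\infty$. ∎

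**Scenario 1: Center move.** Suppose training centers on some attribute lie in $(c_0,c_1)$. An inner interval that shares the left endpoint of a test interval has its center no further right than the test center. The symmetric statement holds for the right endpoint. So a test query centered outside $(c_0,c_1)$ is never reachable.

**Scenario 2: Granularity shift.** Suppose training lengths on attribute $i$ lie in $(l_i,l_i')$ and positions are unrestricted. A test query is reachable exactly when its $i$-th side is longer than $l_i$ for every $i$.

In both scenarios, the hard case can occur even though training queries cover every interior point of the domain. The coverage condition of [3] is therefore not enough for Qerror.

The two thresholds also agree for supports of arbitrary shape after a generic enlargement, such as the one produced by jittering query endpoints.

**Proposition 4.5.** *Let $\mathcal S\subseteq\mathcal R$ be nonempty, and let $\mathcal S^t$ be its open $t$-neighborhood in $\mathcal R$. Suppose $Q_t$ has a density that is positive exactly on $\mathcal S^t$. For each $P$, we have $\rho^-=\rho^+$ for all but countably many $t>0$.*

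*Proof.* The function $\varphi(t)=\rho(\mathcal S^t)\in[1,\infty]$ is nonincreasing. We have $\mathcal S^t\subseteq\mathcal U_{Q_t}$ and $\mathcal U^r_{Q_t}\subseteq\mathcal S^{t+r}$. Therefore $\varphi(t+)\le\rho^-\le\rho^+\le\varphi(t)$. A monotone function has at most countably many jumps. ∎

### 4.4 Summary and Discussion

> **Summary.** A positive measure that fits $O(\log^dN)$ training queries has small Qerror on most of the training distribution. This accuracy extends to test queries that can be assembled from training queries inside them. With $o(\sqrt N)$ queries, no learner can beat the threshold $\rho^-$ set by such assemblies.

Subtraction is useful among boxes inside the test query, because their counts are no larger than the answer. A box that extends outside can contain far more rows than the answer, and Lemma 4.1 exploits this.

## 5 Modeling and Training with Anchored CDFs

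### 5.1 A Model Without Negative Estimates

NeuroCDF [3] predicts an alternating sum of $2^d$ CDF values. Its authors observe that this sum can be negative, which prevents training with Qerror.

Equation (1) also uses $2^d$ evaluations, but it adds them. Any model of $f_{m,s}(y)$ that is monotone in $y$ and takes values in $(0,N]$ gives positive estimates, so logarithmic losses are defined. Theorem 4.1 applies regardless of the number of parameters.

The guarantee also passes to an unconstrained model $\mathcal M$ that is trained to agree with an anchored one, in the spirit of SeConCDF [3]. Since $\mathrm{qe}(x,z)\le\mathrm{qe}(x,y)\,\mathrm{qe}(y,z)$,
$$\mathrm{er}_Q^{\rho\rho'}(\mathcal M)\le\mathrm{er}_Q^\rho(\hat C)+Q\big[\mathrm{qe}(\mathcal M,\hat C)>\rho'\big].$$
The last term can be estimated without executing any query.

### 5.2 Generating Training Queries

> **Theorem 5.1 (Optimal Query Generation and Model Size).** *Fix $d\ge3$, $\kappa$ and $\rho>1$. A deterministic active learner uses $O(\log^dN/\epsilon^{d-1})$ queries, stores $O(\log^dN/\epsilon^{d-1})$ bits, and achieves $\mathrm{er}_P^\rho\le\epsilon$ simultaneously for all $\kappa$-smooth $P$. In the range of Theorem 4.2(b), both bounds are optimal up to constant factors for every such $P$.*

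*Proof.* Compute the sketch of $C_D\in\mathcal A_N$ from §4.1.2, with $\gamma=\min\{\rho-1,1/2\}$. Its parameters depend on the workload only through $\kappa$.

Testing whether $f_{m,s}(z/M_k)>t_j$ takes one counting query. Each two-dimensional slice of a record can be found with at most $2M_k$ tests, by walking along its boundary staircase. So $H$ queries determine all $H$ bits, and (4) bounds $H$.

Predict $\tilde C$ on decided queries and $1$ elsewhere. By (2) and (3), the error is at most $\epsilon/2$ under every $\kappa$-smooth workload. Optimality is Theorem 4.2(b). ∎

Choosing queries actively thus saves a factor $\Theta(1/\epsilon)$ over sampling them. The size lower bound also applies to data-driven estimators, however much of the table they read.

## 6 Conclusions and Open Problems

We determined how the sample complexity of Qerror learning grows with the table size, and proved that workload shift produces a jump from $\Theta(\log^dN)$ to $\Omega(\sqrt N)$ queries. The jump is located by how well test queries can be assembled from training queries inside them.

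These are worst-case results over tables for fixed $d$. Their constants depend on $d$ and on the workloads, and we have not evaluated the strategies of §5 experimentally.

Several questions remain open. We do not know the exact sample complexity below the threshold, or the behavior at the threshold itself. For exceptional supports with $\rho^-<\rho^+$, the interval between the two is unresolved. For $d=2$, our bounds differ by a factor $\log^4(2/\epsilon)$. Finally, workloads whose endpoints have atoms, and shifts that change the join graph, fall outside the present analysis.
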